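# Limits of Utilitarian Reduction and Count Aggregation in Fair Major-Minor Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fair planning in major-minor weakly coupled Markov decision processes with $N$ identical participants, each having $S$ states and a bounded number of actions. When the participants share an initial distribution, Tu, Adulyasak and Delage (2026) reduce the fair problem to a utilitarian one on $\Theta(N^{S-1})$ count states. With $J$ initial distributions, counting by group and state gives $O(N^{J(S-1)})$ tables. We prove, without any complexity assumption, that this exponent is unavoidable. If the platform is specified by a circuit, no deterministic multitape Turing machine solves the fair problem exactly in time $N^{J(S-1)-\delta}$ times a polynomial in the input length, for any $\delta>0$. This holds for max-min, non-uniform generalized Gini and $\alpha$-fair welfare with $\alpha>0$. In particular, knowing the initial states makes the exponent quadratic in $S$, while the utilitarian exponent stays linear. Under the strong exponential time hypothesis, the same bound holds for approximating max-min welfare to within $N^{-1-o(1)}$ at a polylogarithmic horizon. For deterministic participants with known initial states, we match its leading term $S^2$. Finally, an unconditional $N^{\Omega(S^2)}$ bound for exact solution holds without a platform, in restless bandits with identical arms and known initial states.

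## 1 Introduction

Weakly coupled Markov decision processes describe populations that evolve separately but compete for resources, such as machines waiting for a repair crew or drivers waiting for rides (Adelman and Mersereau, 2008). Tu et al. (2026) add a coordinating platform to this model and ask for policies that treat the participants fairly. For the resulting major-minor weakly coupled Markov decision process (M2WCMDP), they show that fairness is free under symmetry. Every permutation-invariant policy that is optimal for the utilitarian objective is also optimal for their fair objectives, and one can be computed from the number of participants in each state.

However, symmetry requires more than identical participants. Their initial states must also be exchangeable. An operator who looks at the fleet before planning loses this property, since identical taxis stand in different zones. The utilitarian problem is unaffected and can still be solved on counts. For the fair problem, the natural remedy is to group participants by their starting point and keep a table of counts by group and state. Tu et al. (2026) propose such tables for heterogeneous populations. With $S$ local states, however, they raise the dimension from $S-1$ to $S(S-1)$. We ask whether a better reduction could avoid this increase.

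Our first contribution is a negative answer. For $J$ groups that differ only in their initial distribution, exact fair planning cannot be done in time $N^{J(S-1)-\delta}$ on a deterministic multitape Turing machine. The exponent $J(S-1)$ is exactly the dimension of the table. The bound is unconditional and covers every welfare measure in their class that strictly prefers equality. It uses a platform described by a circuit of size polylogarithmic in $N$. For $J\ge2$, it holds on instances where every policy that spends the budgets is utilitarian-optimal, so the difficulty comes entirely from fairness.

The second contribution concerns approximation of max-min welfare. Under the strong exponential time hypothesis, the same exponent is needed at accuracy $N^{-1-o(1)}$ and polylogarithmic horizon. For deterministic participants with known initial states, we give an algorithm that fixes the exponent in this regime at $S^2\pm O(S)$. It also shows that the exponent of $N$ returns to $O(S)$ when accuracy and horizon are fixed.

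Finally, we remove the platform. For restless bandits with identical arms, known initial states and at most one activation per period, exact fair planning unconditionally needs deterministic time $N^{\Omega(S^2)}$. Earlier hardness results, starting with Papadimitriou and Tsitsiklis (1999), let the local model grow and do not determine the exponent of $N$. To our knowledge, ours are the first unconditional separations between fair and utilitarian planning in these models.

*Paper structure.* Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 gives the algorithms. Section 5 treats restless bandits, and Section 6 concludes. The electronic companions contain the literature review and the proofs.

## 2 Fair Planning with Several Initial Distributions

Section 2.1 recalls the model, and Section 2.2 states the computational problem. Section 2.3 illustrates the mechanism behind the lower bounds.

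**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, and $\bar v$ for the mean of a vector $\mathbf v$. Multiplicative constants may depend on the parameters that a statement fixes. Constants in exponents written as $O(\cdot)$ or $\Omega(\cdot)$ are absolute.

### 2.1 Model Formulation

The platform has a finite state $s^0$, a finite action $a^0$ and a fixed initial state. Each of $N\ge2$ participants has states $\{0,\dots,S-1\}$ and $A$ actions. The participants share a reward $r(s^0,s,a^0,a)$ and a kernel $p(\cdot\mid s^0,s,a^0,a)$, and all transitions are conditionally independent.

The *count action* $u(s,a)$ is the number of participants that are in state $s$ and take action $a$. It must satisfy
$$\sum_{s,a}d_k(a\mid s)\,u(s,a)\le b_k(s^0),\qquad k\in[K].$$
The platform's kernel $p^0$ and reward $r^0$ depend on $(s^0,a^0,u)$.

**Definition 1 ($J$-Group M2WCMDP).** The participants are partitioned into groups $I_1,\dots,I_J$. Their initial states are independent, with distribution $\mu_j$ in group $I_j$. The instance has a *known start* if every $\mu_j$ is a point mass, in which case we may take $J\le S$.

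An instance with $J=1$ is symmetric in the sense of Tu et al. (2026). In general, let $X(j,s)$ count the members of $I_j$ in state $s$. With equal group sizes there are $\Theta(N^D)$ such *tables*, where
$$D:=J(S-1).$$

### 2.2 Fair Optimization Problem

Let $\gamma\in(0,1)$ be the discount factor and $H:=1/(1-\gamma)$ the horizon. Under a policy $\pi$, let $V^0(\pi)$ be the platform's expected discounted reward and $\mathbf V(\pi)=(V^n(\pi))_{n\in[N]}$ the participants' vector. The fair and utilitarian optima are
$$G^*_\rho:=\sup_\pi\ V^0(\pi)+\rho[\mathbf V(\pi)],\qquad G^*_U:=\sup_\pi\ V^0(\pi)+\bar V(\pi).$$
Any positive trade-off weight can be absorbed into $r^0$. We allow randomized history-dependent policies. They attain the same compact polytope of values as stationary randomized policies (Puterman, 2005, Theorems 5.5.1 and 6.9.1).

Tu et al. (2026) take $\rho$ to be monotone, concave and permutation-invariant, with $\rho[c\mathbf 1]=c$. These properties give $\rho[\mathbf v]\le\bar v$. The mean itself satisfies them, so a separation needs one more condition.

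**Definition 2 (Strict Fairness).** Such a measure, given for every $N$, is *strictly fair* if it is defined on $(0,\infty)^N$ and $\rho[\mathbf v]<\bar v$ for every nonconstant positive $\mathbf v$.

Certainty-equivalent $\alpha$-fairness with $\alpha>0$ qualifies by the power mean inequality. So does every generalized Gini function with weights $w_1\ge\dots\ge w_N$ and $w_1>w_N$, including max-min. Indeed, for $\mathbf v$ sorted increasingly,
$$\bar v-\sum_n w_nv_n=\frac1N\sum_{i<n}(w_i-w_n)(v_n-v_i).$$

An instance lists the platform's states and actions and gives the local data as rational tables. It gives the group sizes in binary and computes $p^0,r^0$ by a Boolean circuit. We denote its length by $L$. The *exact fair problem* asks whether $G^*_\rho$ is at least a given rational threshold.

### 2.3 An Illustrative Example

**Example 1 (Compensating a Poor Start).** Two groups of $M$ identical drivers start in different zones. In period 0, each driver in the second group earns $\gamma H$ more than each driver in the first. Every later period offers $M$ rides of reward 1, and any driver can take one of them.

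All policies that assign every ride are utilitarian-optimal. Among them, values are equal only if every ride goes to the first group almost surely. In that case, $u(s,\text{ride})$ is the number of first-group drivers in zone $s$. $\square$

The platform in this example sees only anonymous counts. Fairness nevertheless forces those counts to disclose a row of the table $X$.

## 3 Lower Bounds for Fair Policy Optimization

We now use the whole table as the memory of a computation. Section 3.1 describes the computation, Section 3.2 embeds it in an M2WCMDP, and Section 3.3 states the resulting bounds. The proofs are in EC.2.

### 3.1 Memory Games

**Definition 3 (Memory Game).** A memory game has $m$ bits, initially zero, and a directed graph with a start node. The nodes are of the following kinds:

- A *test* node branches on a specified bit.
- A *flip* node complements a specified bit and has one successor.
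- A *choice* node lets the planner select one of two successors.
- A *coin* node selects one of two successors uniformly at random.
- The nodes *accept* and *reject* are absorbing.

The game is *winnable* if some strategy avoids reject with probability one.

Chandra et al. (1981) simulate time $T$ by a game with $O(\log T)$ bits. To obtain the exact exponent, we need $\log_2T+O(1)$ bits. We get this by combining their argument with the block simulation of Hennie and Stearns (1966) and Pippenger and Fischer (1979).

**Lemma 1 (Simulation).** *Fix a language decidable in time $O(2^k)$ by a deterministic multitape Turing machine. From a word of length $k$, one can construct in polynomial time a memory game with $k+O(1)$ bits that is winnable exactly when the word is in the language.*

### 3.2 The Hard Instances

Fix $J\ge1$, $S\ge2$ and a game with $m$ bits. Set
$$\ell:=\max\{\lceil m/D\rceil,\lceil\log_2J\rceil\},\qquad M:=(S-1)2^\ell,\qquad N:=JM.$$
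Each group has $M$ members. Give each bit a distinct address $(j,c,h)$, where $j\in[J]$, $c\in[S-1]$ and $0\le h<\ell$. The bit will be stored as binary digit $h$ of $X(j,c)$.

**Actions and budgets.** The actions *premium*, *stay*, *move* and *idle* pay $2,1,1$ and $0$. Period $t\ge1$ has phase $j_t:=1+((t-1)\bmod J)$. In phase $j$, at most $(j-1)M$ participants may take premium, and at most $M$ in total may take stay or move.

A period of phase $j$ is *compliant* if all groups $i<j$ take premium, every member of group $j$ takes stay or move, and all other groups idle. A member of group $i$ then earns
$$\psi(i,j):=\begin{cases}2&i<j,\\1&i=j,\\0&i>j.\end{cases}$$
Define the rational numbers
$$y_i:=\sum_{t\ge1}\gamma^t\psi(i,j_t),\qquad v^*:=1+y_1.$$

**Initial period.** In period 0 both budgets are zero. A participant in state $s$ receives $e(s)$ and goes to state 0.

- If $J\le S$, group $j$ starts in state $j-1$, and $e(j-1):=v^*-y_j$.
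- If $J>S$, take $e(1):=v^*$, $\mu_j(0):=y_j/v^*$ and $\mu_j(1):=1-y_j/v^*$.

Unspecified values of $e$ are zero. In both cases, each member of group $j$ expects $v^*-y_j\ge1$ in period 0.

**Platform.** The platform earns nothing. From period 1 on, its state consists of the phase and a node of the game, beginning at the start node. It resolves choice nodes by $a^0$ and coin nodes by its own randomness.

At a test or flip of bit $(j,c,h)$, it waits for phase $j$ and reads digit $h$ of $u(c,\text{stay})+u(c,\text{move})$. A test branches on this digit. A flip requires exactly $2^h$ participants to take move, all in state 0 if the digit is 0 and all in state $c$ if it is 1. If this requirement fails, the platform goes to reject. In the period of the flip, move exchanges states $0$ and $c$. In every other case, participants keep their states.

**Rejection.** Once the platform is at reject, the phases continue, but rewards no longer depend on actions. In phase $j$ every participant receives $(2j-1)/J$ if $J\ge2$, and $0$ if $J=1$. For $J\ge2$, rejection therefore preserves the compliant total reward but ends the compensation of the poorer groups.

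The platform cannot check compliance, because it cannot tell the groups apart. The next lemma shows that the objective enforces it.

**Lemma 2 (Equality Forces Compliance).** *Let $\tau$ be the first period $t\ge1$ that is not compliant or in which the platform is at reject, and put $\gamma^\infty:=0$. Every policy satisfies $\bar V\le v^*$ and*
$$\sum_{i=1}^J\ \sum_{n\in I_1\cup\dots\cup I_i}(v^*-V^n)\ \ge\ \mathbb E[\gamma^\tau].\tag{1}$$
*Moreover, some policy has $\mathbf V=v^*\mathbf 1$ if and only if the game is winnable.*

### 3.3 Main Results

**Theorem 1 (Unconditional Lower Bound).** *Fix $J\ge1$, $S\ge2$, a rational $\gamma\in(0,1)$, a strictly fair $\rho$ and $\delta>0$. No deterministic multitape Turing machine solves the exact fair problem for $J$-group M2WCMDPs with $S$ local states in time*
$$N^{J(S-1)-\delta}\,\mathrm{poly}(L).$$
*This holds under all of the following restrictions at once:*

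1. *There are four actions and two resources, participant transitions are deterministic, $r^0=0$, and $L$ is polylogarithmic in $N$.*
2. *If $J\le S$, the start is known.*
3. *If $J\ge2$, the threshold equals $G^*_U$, and every policy that always exhausts both budgets attains $G^*_U$.*

For $J=1$, the theorem says that no exact method can beat the number of count states by a power of $N$. For $J\ge2$, the same is true of group-by-state tables, even for deciding whether the two optima coincide. Taking $J=S$ also excludes reductions to moderately larger symmetric models.

**Corollary 1 (No Compact Utilitarian Reduction).** *There is an absolute constant $c_0>0$ such that the following holds for every strictly fair $\rho$ and all sufficiently large $S$. Consider an oracle that returns the utilitarian optimum of symmetric instances with $O(N)$ participants, length $O(N+L)$ and at most $c_0S^2$ local state-action pairs. Even with this oracle, the exact fair problem with a known start, $S$ states and four actions cannot be solved in deterministic time $N^{c_0S^2}\mathrm{poly}(L)$.*

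**Remark 1.** The departure from symmetry can be arbitrarily small. For any $J$ and rational $\eta\in(0,1)$, take $e(0)=0$, $e(1)=v^*/\eta$ and $\mu_j(1)=1-\mu_j(0)=\eta(1-y_j/v^*)$. The expected initial rewards are unchanged. Theorem 1, apart from restriction 2, therefore holds with all initial distributions within total variation distance $\eta$ of one another.

The gap between the two answers in Theorem 1 may be exponentially small in $N$. For a polynomial gap we use the randomized strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001). It states that for each $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $m$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)m})$.

**Theorem 2 (Approximation Lower Bound).** *Assume SETH, and fix $J\ge1$, $S\ge2$ and $\delta>0$. No bounded-error algorithm estimates the max-min optimum to within $1/(10JHN)$ in time $N^{J(S-1)-\delta}\mathrm{poly}(L,H)$. This holds under restrictions 1 and 2 of Theorem 1, with rewards in $[0,1]$ and $H$ polylogarithmic in $N$.*

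## 4 Count-Based Algorithms

The following bounds show how close Theorems 1 and 2 are to optimal. Parts (a) and (b) are routine extensions of the linear programs of Tu et al. (2024, 2026). Part (c) keeps the total counts exact, since the platform may depend on them discontinuously, and rounds only their division among groups. The proof is in EC.3.

**Proposition 1 (Upper Bounds).** *Consider a $J$-group M2WCMDP.*

*(a) The value $G_U^*$ can be computed exactly in time $N^{O(SA)}L^{O(1)}$.*

*(b) For a generalized Gini function with rational weights computable in time $N^{O(1)}$, the value $G^*_\rho$ can be computed exactly in time $N^{O(JSA)}L^{O(1)}$.*

*(c) Suppose that the start is known, participant transitions are deterministic, and all rewards lie in $[0,1]$. For $\varepsilon\in(0,1)$, a random-access machine can compute the max-min optimum to within $\varepsilon$ in time*
$$N^{O(SA)}\,(H/\varepsilon)^J\,\min\{N,H^2/\varepsilon\}^{J(S-1)}\,\mathrm{poly}(L,H).$$

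With four actions, exact planning for a strictly fair Gini function as in (b) thus has exponent $\Theta(S)$ under symmetry and $\Theta(S^2)$ from a known start. In the regime of Theorem 2 with $J=S$, part (c) runs in time $N^{S^2+O(S)}$, which matches the leading coefficient. For fixed $H$ and $\varepsilon$, it runs in time $N^{O(S)}\mathrm{poly}(L)$. Theorem 2 therefore cannot hold for large $J=S$ with both horizon and accuracy constant.

## 5 Restless Bandits with Identical Arms

The platform of Section 3 reads binary digits of counts, and one may suspect that the quadratic exponent depends on this ability. It does not. In a *restless bandit* there is no platform, and each participant, or arm, is either active or passive. The whole instance is given by explicit tables.

**Theorem 3 (Lower Bound without a Platform).** *There are absolute constants $c>0$ and $S_0$ with the following property. Fix $S\ge S_0$, a rational $\gamma\in(0,1)$ and a strictly fair $\rho$. No deterministic multitape Turing machine solves the exact fair problem in time $O((N+L)^{cS^2})$ for restless bandits with $N$ identical $S$-state arms, a known start and at most one active arm per period.*

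By Proposition 1(a), the utilitarian problem on the same instances takes time $(N+L)^{O(S)}$.

In the proof, given in EC.4, efficiency forces the planner to serve the arms in complete passes. Equality forces each pass to follow the order of the starting states. One arm can then treat the others as a tape of $\Theta(S^2)$ counters, although no arm's state identifies its starting state.

## 6 Conclusion

We examined how far the utilitarian reduction and count aggregation extend when identical participants have different initial distributions. Fairness can force a planner to disclose group membership through anonymous actions. As a result, exact deterministic planning in the worst case costs essentially at least as much as listing all group-by-state tables. From a known start, the exponent is quadratic in the number of local states, even in restless bandits.

Several questions remain. First, we have not determined the best constant in Theorem 3. Second, Proposition 1(c) assumes deterministic participants, and with random transitions the sharp exponent may depend on $A$. Finally, our instances are constructed for the purpose, and the special structure of machine replacement or taxi dispatching may permit faster methods.

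# Electronic Companions

## EC.1 Literature Review

**Fair weakly coupled models.** Gast et al. (2022) use counts for identical participants under a total-reward objective. Tu et al. (2024, 2026) show that counts suffice for fair objectives under symmetry. Killian et al. (2023) give relaxation-based methods for group-fair restless bandits. Our results bound what any method can achieve once the starts differ.

**Complexity of stochastic control.** Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard. We borrow their idea of letting clocked arms communicate by competing for activation. Witter and Hellerstein (2024) prove PSPACE-hardness for a cost-minimization variant, and Littman (1997) proves EXPTIME-completeness of succinct probabilistic planning. These results do not address a fixed local model, where the problem is polynomial in $N$ and the question is its degree.

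**Fairness with unequal starts.** In static allocation, Boehmer and Kreisel (2026) show that initial utilities make the existence question for an analogue of envy-freeness up to one item NP-complete. Nguyen and Elbassioni (2026) study the complexity of $p$-mean welfare with few types. Both concern indivisible goods, whereas our bounds allow lotteries. Lemma 2 uses the classical fact that priority rules give extreme points of an achievable region (Coffman and Mitrani, 1980). The new step is to place the equal outcome at such a point, which makes the group-by-state table readable.

**Unconditional lower bounds.** The route from the time hierarchy theorem through games is due to Stockmeyer and Chandra (1979) and, for polynomial bounds, Adachi et al. (1984). Lemma 1 is assembled from classical simulations, and we claim no novelty for its ingredients. We use the hierarchy theorem in the following form (Hennie and Stearns, 1966). If $T_1(k)\ge k$, $T_2$ is time-constructible and $T_1\log T_1=o(T_2)$, then some language is decidable in multitape time $O(T_2)$ but not in time $O(T_1)$.

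## EC.2 Proofs of Section 3

### EC.2.1 Proof of Lemma 1

Replace each tape by two stacks, initially filled with infinitely many blanks, and store the input word in the finite control. The resulting machine has $O(k)$ control states. Each step reads the top symbols and pushes or pops at most one symbol on each stack. For some $m=k+O(1)$, the machine halts within $2^m-1$ steps and then stays in its halting state.

**Block representation.** Store each stack, from the top down, in levels $0,1,2,\dots$. Level $i$ is a list of blocks of $2^i$ symbols, initially two blank blocks.

Call machine step $t$ *event $(t,-1)$*. It acts on the control and on level 0. After it, for each $i\ge0$ such that $2^i$ divides $t$, in increasing order, perform *event $(t,i)$* on every stack:

- If level $i$ has at least four blocks, merge its bottom two and put the result on top of level $i+1$.
- If level $i$ has at most one block, split the top block of level $i+1$ and move both halves to the bottom of level $i$.

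These operations preserve the stack contents. We claim that level $i$ has two or three blocks after each event $(\cdot,i)$. Until the next such event, it is touched by at most two events $(\cdot,i-1)$, each changing its size by at most one. Each of them therefore finds the level nonempty, and its size stays in $\{0,\dots,5\}$. The next event $(\cdot,i)$ restores the size to two or three. By induction on the events, the claim holds and all operations are well defined.

**Slices.** For $0\le z<2^m$ and $0\le i\le m$, write $z=t+p$, where $2^i$ divides $t$ and $0\le p<2^i$. The *slice* $\sigma(z,i)$ records the following for each stack, just after event $(t,i)$:

- the sizes of levels $i$ and $i+1$;
- the symbol at offset $p$ in each block of level $i$;
- the symbols at offsets $p$ and $p+2^i$ in each block of level $i+1$.

If $t=0$, the slice records the initial contents and is called *initial*. Let $\sigma(z,-1)$ record the control state and level 0 just after step $z$. It is initial if $z=0$. Every slice takes $O(k)$ possible values.

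Merging and splitting preserve offsets modulo $2^i$. Hence the data in a slice after an event are a function of the same data before it. Write $z_i$ for bit $i$ of $z$. A non-initial slice is determined by at most three earlier slices, as follows.

1. The slice $\sigma(z,-1)$ is determined by $\sigma(z-1,-1)$ and $\sigma(z-1,0)$.
2. For $i\ge0$, level $i$ was last touched by event $(t,i-1)$. Its data are in $\sigma(z,-1)$ if $i=0$, and in $\sigma(z-z_{i-1}2^{i-1},i-1)$ otherwise.
3. If $z_i=0$, level $i+1$ was last touched by event $(t-2^i,i)$, and its data are in $\sigma(z-2^i,i)$. If $z_i=1$, it was last touched by event $(t-2^i,i+1)$ or is still in its initial condition. Its data are then in $\sigma(z-2^i,i+1)$ and $\sigma(z,i+1)$.

The rule that combines these predecessors depends only on $i$ and, where they are defined, on $z_i$ and $z_{i-1}$.

**The game.** The memory holds $z$. The current node holds $i$ and a claimed value of $\sigma(z,i)$. The game first sets $z=2^m-1$ and $i=-1$, and the planner claims a slice with an accepting control state.

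If the current slice is initial, the game accepts a correct claim and rejects an incorrect one. Otherwise the planner names values for the predecessors that produce the claim, and the game rejects if none exist. Coins then select a predecessor, each with positive probability, and play continues from it.

Every update of $z$ leaves it unchanged, clears a bit or subtracts a power of two. A subtraction is done in place, by flipping bits upward until a 1 has been cleared. The nodes store only $O(1)$ slice values and bit positions, so the game has polynomial size and can be built in polynomial time.

Each iteration moves to an earlier event, so play terminates. If the machine accepts, truthful claims win. If it does not, the first claim is false. Any values that produce a false claim include a false one, which is selected with positive probability. Reject is then reached with positive probability. $\square$

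### EC.2.2 Proof of Lemma 2

For $t\ge1$ and $i\in[J]$, let $\Delta_{i,t}$ be $M\sum_{i'\le i}\psi(i',j_t)$ minus the total reward that $I_1\cup\dots\cup I_i$ receives in period $t$. By the choice of the initial rewards,
$$\sum_{n\in I_1\cup\dots\cup I_i}(v^*-V^n)=\mathbb E\sum_{t\ge1}\gamma^t\Delta_{i,t}.\tag{2}$$

Suppose that the platform is not at reject, and write $j=j_t$. At most $(j-1)M$ participants earn 2 and at most $M$ earn 1. Compliance gives the largest available rewards to the first groups, so each $\Delta_{i,t}$ is a nonnegative integer. If all of them vanish, each group receives its compliant total. The groups $i<j$ then take every premium slot, and group $j$ must take every slot of reward 1. The period is therefore compliant.

Suppose instead that the platform is at reject. If $J=1$, then $\Delta_{1,t}=M$. If $J\ge2$, everyone receives the mean of the nonincreasing, nonconstant integer sequence $\psi(\cdot,j)$. Thus all $\Delta_{i,t}\ge0$, and $\Delta_{1,t}\ge M/J\ge1$.

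In all cases $\Delta_{i,t}\ge0$, and $\sum_i\Delta_{i,\tau}\ge1$ whenever $\tau$ is finite. Equation (2) with $i=J$ gives $\bar V\le v^*$. Summing (2) over $i$ gives (1). It follows that $\mathbf V=v^*\mathbf 1$ implies $\tau=\infty$ almost surely. Conversely, if $\tau=\infty$ almost surely, each member of group $j$ has value $(v^*-y_j)+y_j=v^*$.

It remains to relate such policies to the game. In a compliant period of phase $j$,
$$u(c,\text{stay})+u(c,\text{move})=X(j,c),$$
and all movers belong to $I_j$. A test therefore reads the stored bit, and an accepted flip changes that bit alone. The required movers always exist, because the stored numbers are below $2^\ell$ both before and after the flip, and $M=(S-1)2^\ell$. Compliant play without rejection thus follows the game exactly. A policy with $\tau=\infty$ almost surely exists if and only if the game is winnable. $\square$

### EC.2.3 Proofs of Theorem 1 and Corollary 1

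All attainable vectors $\mathbf V$ lie in a compact subset of $[1,\infty)^N$. A concave function on $(0,\infty)^N$ is continuous, so $G^*_\rho$ is attained. Lemma 2 gives
$$\rho[\mathbf V]\le\bar V\le v^*.$$
By strict fairness, equality holds throughout exactly when $\mathbf V=v^*\mathbf 1$. Hence $G^*_\rho\ge v^*$ if and only if the game is winnable.

We may assume $\delta<D$. Choose a language decidable in time $O(2^k)$ but not in time $O(2^{(1-\delta/(2D))k})$. Lemma 1 and Section 3.2 map a word of length $k$, in polynomial time, to an instance with $N=\Theta(2^{k/D})$ and $L=\mathrm{poly}(k)$. The algorithm excluded by the theorem would decide the language in time $2^{(1-\delta/D)k}\mathrm{poly}(k)$, a contradiction.

Restrictions 1 and 2 hold by construction. If $J\ge2$, a policy that exhausts the budgets earns a total of $(2j-1)M$ in phase $j$, whether or not the platform is at reject. Thus $\Delta_{J,t}=0$ for all $t$, and (2) gives $\bar V=v^*=G_U^*$. This proves restriction 3 and Theorem 1.

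For Corollary 1, take $J=S$ and answer each oracle call by Proposition 1(a). On the instances above, the total time is $N^{O(c_0S^2)+O(1)}$. For small $c_0$ and large $S$, this contradicts Theorem 1. $\square$

### EC.2.4 Proof of Theorem 2

Take a $\kappa$-CNF formula with $m$ variables and no repeated clause. Build a game in which the planner chooses whether to flip each of $m$ bits, after which the clauses are tested in turn. The game rejects if a clause fails and accepts otherwise. It has $q=\mathrm{poly}(m)$ nodes and is acyclic apart from its absorbing nodes.

Apply Section 3.2 with $T:=Jq$ and $\gamma:=1-1/(2T)$. Then $H=2T$ and $\gamma^T\ge1/2$. If the formula is satisfiable, the max-min optimum is $v^*$ by Lemma 2.

If it is unsatisfiable, then $\tau\le T$ on every trajectory, because each non-absorbing node takes at most $J$ periods. The left side of (1) has at most $JN$ terms, so every policy satisfies
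$$\min_nV^n\le v^*-\frac1{2JN}.$$

All rewards lie in $[0,2H]$. After dividing them by $2H$, the two cases differ by at least $1/(4JHN)$, and an estimate within $1/(10JHN)$ separates them. Here $N=\Theta(2^{m/D})$ and $L,H=\mathrm{poly}(m)$. Assuming again that $\delta<D$, the excluded algorithm would solve $\kappa$-SAT in time $2^{(1-\delta/D)m}\mathrm{poly}(m)$ for every $\kappa$. This contradicts SETH. $\square$

## EC.3 Proof of Section 4

**Part (a).** The utilitarian reward and the law of the next counts depend only on $(s^0,a^0,u)$. The initial and transition distributions of the counts can be computed exactly by adding one participant at a time. The occupancy linear program has at most $(N+1)^{SA}$ variables for each pair $(s^0,a^0)$, and its coefficients have polynomial bit length.

**Part (b).** Precede any policy by a uniformly random relabelling within each group. This preserves $V^0$ and replaces each $V^n$ by its group mean $\bar V_j$. By concavity and permutation invariance, it does not lower $\rho$. It therefore suffices to optimize over the attainable vectors $(V^0,\bar V_1,\dots,\bar V_J)$.

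These vectors are linear in the occupancy measure of the MDP on tables, which has at most $(N+1)^{JSA}$ variables for each pair $(s^0,a^0)$. A generalized Gini objective adds $O(N^2)$ variables and constraints (Ogryczak and Śliwiński, 2003).

**Part (c).** By the same relabelling and the minimax theorem, the optimum equals $\min_wW_w$. Here $w$ ranges over the probability simplex on $[J]$, and
$$W_w:=\max_\pi\ V^0+\sum_jw_j\bar V_j.$$
The map $w\mapsto W_w$ is $H$-Lipschitz in the $\ell_1$ norm. Restricting $w$ to a grid of $O((H/\varepsilon)^{J-1})$ points thus causes an error of at most $\varepsilon/3$. Fix $w$, and let $W(s^0,X)$ be its optimal value function and $\mathcal T$ its Bellman operator.

*Rounding.* Put $R:=\lceil3SH^2/\varepsilon\rceil$. Write $X\sim X'$ if the two tables have the same column sums and the same *rounded rows*
$$\big(\lfloor RX(j,s)/|I_j|\rfloor\big)_{s\in[S-1]},\qquad j\in[J].$$
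For such tables, match $\min\{X(j,s),X'(j,s)\}$ participants of the two systems for each $(j,s)$. At most a fraction $S/R$ of each group remains. Since the column sums agree, the remaining participants can be matched within each state.

Copying a policy through this matching preserves the platform's value and changes each group mean by at most $SH/R$. Therefore
$$|W(s^0,X)-W(s^0,X')|\le SH/R\le\varepsilon/(3H).$$
Define $(\widehat{\mathcal T}f)(s^0,X):=\max_{X'\sim X}(\mathcal Tf)(s^0,X')$. This operator is a $\gamma$-contraction, and $\|\widehat{\mathcal T}W-W\|_\infty\le\varepsilon/(3H)$. Its fixed point is thus within $\varepsilon/3$ of $W$. Starting from zero, $O(H\log(3H/\varepsilon))$ iterations with $O(\log(3H/\varepsilon))$ bits of precision approximate that fixed point within $\varepsilon/3$.

*Cost of an iteration.* Every iterate $f$ is constant on equivalence classes. We evaluate $\widehat{\mathcal T}f$ by backward recursion over the groups. After $j$ groups, the recursion stores:

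- $s^0$, $a^0$ and the prescribed column sums;
- the sum of the count actions of groups $1,\dots,j$;
- the rounded next rows of those groups, and the rounded current rows of the others.

The next decision is a count action for group $j+1$ that is consistent with its size and rounded current row. It determines that group's weighted reward and, since transitions are deterministic, its next row. At the end, we discard any total count action that violates a budget or the prescribed column sums. Otherwise we add $r^0$ and $\gamma$ times the expected value of $f$ at the next platform state and class. Maximizing over $a^0$ gives $\widehat{\mathcal T}f$.

Each stage stores exactly $J$ rounded rows. It therefore has $N^{O(SA)}\min\{N,R\}^D\mathrm{poly}(L)$ states, each with $N^{O(SA)}$ decisions. Multiplying by the numbers of iterations and grid points gives the bound. $\square$

## EC.4 Proof of Section 5

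We first describe a game in which a finite controller scans a population. We then realize this game as a restless bandit.

### EC.4.1 A Scanning Game

Fix $k\ge2$ and $B\ge1$. There are $Q:=k^2B$ *tokens*, divided into $k$ types of equal size. Each token holds a symbol from a finite alphabet $\Sigma$. One component of the symbol is a *pass bit*, initially zero. A *message* is a pair of symbols $(\sigma,\sigma')$ with opposite pass bits.

In each round $\tau=0,1,\dots$, the planner serves a token with some symbol $\sigma$ and chooses a message $(\sigma,\sigma')$. The token's symbol becomes $\sigma'$. A *controller* reads the message. It is a finite automaton that can toss coins and has an absorbing failure state. It also has a dial in $\mathbb Z_k$ that advances once per round. The controller sees only whether the dial is zero, and it may turn the dial by $\pm1$.

A schedule is *regular* if it satisfies three conditions:

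- **(R1)** Each consecutive block of $Q$ rounds, starting from round 0, serves every token once. Such a block is a *pass*.
- **(R2)** Each pass serves the types in the order $1,\dots,k$.
- **(R3)** All rounds that serve a given token have the same residue modulo $k$, called its *colour*.

In a regular schedule, each of the $k^2$ type-colour *cells* contains $B$ tokens.

By the hierarchy theorem, fix a language $\mathcal L$ that is decidable on words of length $r$ in time $O(2^{2^{r+1}})$ but not in time $O(2^{2^r})$. Deterministic time $T$ is contained in alternating space $O(\log T)$ (Chandra et al., 1981). Hence a fixed alternating machine decides $\mathcal L$ using $C2^r$ binary work cells, for a constant $C$, and halts on all branches.

For a sufficiently long word $\xi$ of length $r$, put $\ell:=\lceil C2^r/k^2\rceil$. Let $B$ be the integer with $\ell+1$ binary digits $1\xi10\cdots0$.

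**Lemma 3 (Scanning).** *There are an alphabet and a controller, both independent of $k$ and $\xi$, and initial symbols depending only on type, with the following property. The planner can play regularly and avoid failure almost surely if and only if $\xi\in\mathcal L$.*

*Proof.* Besides the pass bit, a symbol contains the parity of its type, a row marker, a column flag, a data bit, a choice bit and a constant number of register bits. Initially the row marker is set exactly on type 1, and the flag, data, choice and register bits are zero. The controller fails on any message that departs from the program below.

Under a regular schedule, the controller detects a new pass from the pass bit and a new type from the parity. The *current cell* consists of the marked tokens that are served when the dial is zero. Since $k$ divides $Q$, this cell stays the same from pass to pass until the dial is turned or the marker is moved. In the first pass, the controller requires the column flag to be set on all tokens served when the dial is zero.

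*Counters.* A cell stores the number of its tokens whose data bit is 1. A register stores the number of tokens in the whole population whose corresponding bit is 1. In one pass, the controller can test the current cell or a register for zero. It can also increment or decrement it by requiring a change in the first eligible token. These operations do not depend on the order of service within a cell. Setting a register bit on every token of the current cell loads $B$ into an empty register.

*Head movement.* Turning the dial, and waiting for the pass to end, selects an adjacent colour. To move the marker forward, the controller clears it on the marked type and sets it on the following type. To move it backward, the planner marks one entire type. The controller checks that the previously marked type comes next and clears that marker. The column flag shows when a change of colour wraps around and must be combined with a change of type. The cells therefore form a tape of $k^2$ words of $\ell$ bits, with a two-way head.

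*Simulation.* A constant number of counters of capacity $B$ can simulate any fixed machine with $O(\ell)$ bits of work space, by the usual doubling and halving (Fischer et al., 1968). The controller can thus extract $\ell$ and $\xi$ from $B$, copy words between cells and registers, and edit them. It runs the alternating machine on the $k^2\ell\ge C2^r$ stored bits.

Existential moves follow the planner's choice bit, and universal moves follow coins. Rejection causes failure. After acceptance, the controller permits all messages. Since the computation tree is finite, failure can be avoided almost surely exactly when $\xi$ is accepted. $\square$

### EC.4.2 Proof of Theorem 3

**The arms.** Use $N:=Q+1$ arms, consisting of the tokens and one *leader*. Number the messages $0,\dots,P-1$, where $P$ is an absolute constant. Round $\tau$ consists of $P$ *slots*, and slot $q$ is period $1+P\tau+q$. The common state space is the disjoint union of the three sets below.

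- *Initial states.* There is one for each type and one for the leader. Under either action, each leads to the appropriate starting configuration in period 1.
- *Token states.* These record the slot, a symbol and a timer in $\mathbb Z_k\cup\{*\}$. The timer starts at $*$ and, once it is in $\mathbb Z_k$, advances at the end of each round. Activation in the slot of message $(\sigma,\sigma')$ is *valid* if the symbol is $\sigma$ and the timer is $0$ or $*$. It sets the symbol to $\sigma'$ and the timer to 0. An invalid activation has the same effect as the passive action.
- *Leader states.* These record the slot, the controller state, the dial, the slot in which the leader was passive in this round (if any), and the old pass bit of the previous message (initially zero). The leader fails if it is passive in no slot or in two slots of a round. Otherwise, at the end of the round, it gives the controller the message of its passive slot, and it fails if the controller does. Its activations are valid until it fails.

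There are at most $C_1k$ states, for an absolute constant $C_1$.

**The rewards.** Put $\beta:=\gamma^P$ and $\theta:=\beta(1-\beta)/2$. Rewards in slot $q$ are measured in units of $\gamma^{-q-1}$, so one unit in round $\tau$ has present value $\beta^\tau$. A valid activation earns one unit. A failed leader loses one unit in every slot.

A round is a *switch* if the old pass bit of its message differs from that of the preceding message. The leader pays a toll of $\theta$ units in its passive slot of such a round.

Under a regular schedule without failure, switches occur exactly in rounds $Q,2Q,\dots$. The total present value of the rewards after period 0 is then
$$Y:=\frac P{1-\beta}-\theta\sum_{i\ge1}\beta^{iQ}.$$
Let $y_0$ be the leader's part of this total, and let $y_j$ be the average part of a token of type $j$. These numbers are the same for all regular schedules. Set $v^*:=4P/(1-\beta)$, and let initial state $j\in\{0,\dots,k\}$ pay $v^*-y_j$. All values are then positive under every policy.

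**Efficiency forces complete passes.** We claim that, on every trajectory, the total after period 0 is at most $Y$. We also claim that equality requires a play of the scanning game that satisfies (R1) and (R3) and never fails.

Apart from tolls, a slot yields one unit if it has a valid activation and the leader has not failed. Otherwise it yields at most zero. Call a round *faulty* if it has a slot without a valid activation, or if the leader has failed by its end.

In a round that is not faulty, the leader takes the single activation in all slots but one. Exactly one token is then validly activated, and the controller reads its message. Between consecutive switches, the served tokens all have the same old pass bit, which service flips. They are therefore distinct, so there are at most $Q$ of them. It follows that the $i$-th switch occurs by round $iQ$, provided that no round up to $iQ$ is faulty.

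Suppose that $\tau_1$ is the first faulty round. A unit is lost in that round or the next, at a cost of at least $\beta^{\tau_1+1}$. The tolls paid before round $\tau_1$ have at least the present value of those of a regular schedule. The remaining tolls of a regular schedule are worth at most
$$\frac{\theta\beta^{\tau_1}}{1-\beta}=\frac{\beta^{\tau_1+1}}2.$$
The total is therefore below $Y$.

If no round is faulty, the total is at most $Y$, with equality only if the switches occur exactly in rounds $Q,2Q,\dots$. Each pass then serves $Q$ distinct tokens, which is (R1). The timers give (R3). This proves both claims, and it follows that $\bar V\le v^*$ for every policy.

**Equality forces the order of service.** Suppose that $G^*_\rho\ge v^*$. As in EC.2.3, some policy has $\mathbf V=v^*\mathbf 1$. Its expected total after period 0 is $Y$, so almost surely it satisfies (R1) and (R3) and avoids failure.

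Under (R1), the tokens of types $1,\dots,j$ earn at most $kB(y_1+\dots+y_j)$ after period 0. Since $\beta<1$, equality holds only if they occupy the first $jkB$ rounds of every pass. The condition $\mathbf V=v^*\mathbf 1$ gives equality in expectation for every $j$. Hence (R2) holds almost surely, and $\xi\in\mathcal L$ by Lemma 3.

Conversely, let $\xi\in\mathcal L$. Relabel the tokens uniformly at random within each type, and play the strategy of Lemma 3. Every arm then has value $v^*$. Thus $G^*_\rho\ge v^*$ if and only if $\xi\in\mathcal L$.

**Running time.** Given $S$, take $k:=\lfloor S/C_1\rfloor$ and add unreachable states as needed. The numbers $y_j$ are geometric sums with $O(N)$ bits. Hence $L=O(N)$, and the instance can be built in time $N^{O(1)}$. Since $N=O(2^\ell)$,
$$N^{k^2/C}=O\big(2^{2^r}\big).$$
Take $c:=1/(4CC_1^2)$. For all sufficiently large $S$, both $cS^2$ and the exponent of the construction time are at most $k^2/C$. An algorithm with running time $O((N+L)^{cS^2})$ would then decide $\mathcal L$ in time $O(2^{2^r})$, contrary to the choice of $\mathcal L$. $\square$
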